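# How Much Shapley Fairness Survives Optimal-Arrival Incentives in Fully Convex Temporal Cooperative Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal cooperative game (TCG), the worth of a group depends on the order in which its members arrive. Goyal, Doshi, and Nath showed that a reward rule that distributes all worth and provides an *incentive for optimal arrival* cannot always average to the extended Shapley value. We determine how much of that value can be preserved. Under their notion of convexity no positive fraction can be guaranteed, so we study *fully convex* TCGs, in which the convexity inequality also covers the first arrival.

In every such game, some rule satisfies their sequential axioms and gives each of the $n$ agents at least $1/n$ of its value. This is optimal up to a constant factor. We construct fully convex games in which half of the agents generate all but an $O(1/n)$ fraction of the expected worth, yet every rule satisfying the axioms pays them only an $O(1/n)$ fraction of it.

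We then allow a subsidy of $\varepsilon$ times the optimal worth, paid only if the optimal order occurs. For $0<\varepsilon\le 1/(e-1)$, over fully convex games of all sizes, the best fraction of its value that can be guaranteed to every agent at the optimal order is exactly $e\,\varepsilon\ln(1+1/\varepsilon)$. For rewards averaged over all orders, it is $(e+o(1))\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$.

## 1 Introduction

Consider firms joining a manufacturing consortium. An assembler is productive once its suppliers are on board. A supplier is productive once it has customers to design for. Every firm benefits from finding more partners already present, but they cannot all join last. The organizer wants each firm to prefer the joining order that maximizes output, and also wants to pay each firm roughly what it contributes on average.

If output depends only on who has joined, such complementarity makes the game convex and the two goals agree. Paying the Shapley value of the game among the current members achieves both (Shapley, 1971; Sprumont, 1990).

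Goyal, Doshi, and Nath (2026) study the case in which order matters. They characterize the class SeqShare of nonnegative rules satisfying *sequential efficiency* (SE), *online individual rationality* (OIR), and *incentive for optimal arrival* (I4OA). They also give a convex game in which every such rule limits one agent to $3/4$ of its extended Shapley value, and they ask for classes of games in which the two approaches coexist.

Their example leaves room for a positive result in approximate form: with enough complementarity, one might hope to guarantee everyone a constant fraction of the value. We show that this fails even under a stronger form of convexity, and we compute how much of the loss a subsidy can repair.

### 1.1 Our Contributions

- Convexity as defined by Goyal et al. guarantees no positive fraction of the value, even when SeqShare is nonempty. We therefore impose their inequality at the empty sequence too, and call the resulting games *fully convex* (Section 2). All the results below concern these games.
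- SeqShare is always nonempty. For $n\ge4$ agents, the best fraction it can guarantee lies between $1/n$ and $2/\lfloor n/4\rfloor$. The upper bound uses only SE, I4OA, and marginal contributions in $\{0,1\}$. It forces almost all of the expected worth away from the agents who generate it (Section 4).
- With a relative subsidy $0<\varepsilon\le1/(e-1)$ and no bound on $n$, the best guarantee at the optimal order is exactly $e\,\varepsilon\ln(1+1/\varepsilon)$ (Section 5.1).
- As $\varepsilon\to0$, the same guarantee is achievable for average rewards up to a factor $1-o(1)$, and it cannot be exceeded (Section 5.2).

### 1.2 Related Work

Order-dependent worth and the extended Shapley value are due to Nowak and Radzik (1994). Ge et al. (2024) introduced arrival incentives for games whose worth ignores order, and Lim (2026) studies incentives to delay entry in classical convex games. The closest work is Goyal et al. (2026), whose model we use. Apart from their examples, we know of no published bound on the fraction of the value compatible with I4OA.

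Our subsidy follows the *cost of stability* of Bachrach et al. (2009). For classical games, Nguyen (2015) studies the core point nearest the Shapley value. Cheng and Tan (2026) compute the least subsidy that makes Shapley cost shares stable and consistent as agents arrive. These two papers optimize within a given game, whereas we seek worst-case guarantees over a class of order-dependent games.

Three tools are borrowed. Lemma 1 extends the procedure by which Goyal et al. fill reward caps. Lemma 2 adapts the exchange argument behind Bird's (1976) rule for spanning tree games. Lemma 4 rounds a linear program with exponential clocks, a standard device in approximation algorithms (see Buchbinder, Naor, and Schwartz, 2013).

## 2 Preliminaries

Let $N$ be a set of $n$ agents, and let $\Pi$ be the set of nonempty sequences of distinct agents. We write $P(\pi)$ for the agents in $\pi$, $\pi_i$ for the part of $\pi$ before $i$, and $\pi+j$ for $\pi$ followed by $j$. A sequence is *full* if $P(\pi)=N$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. Vector inequalities are coordinatewise.

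A TCG is a function $v:\Pi\to\mathbb R_{\ge0}$ with $v(\pi+j)\ge v(\pi)$, where $v(\emptyset)=0$. Fix any full sequence $\pi^*$ of maximum worth, and let $\mathrm{OPT}=v(\pi^*)$.

The marginal contribution of $i\in P(\pi)$ is $Y_i(\pi)=v(\pi_i+i)-v(\pi_i)$, and $Y_i(\pi)=0$ if $i$ is absent. The *extended Shapley value* is $\psi_i=\mathbb E\,Y_i(\pi)$, where $\pi$ is a uniformly random full sequence. Thus $\psi(N)$ is the expected worth.

A *sequential solution concept* assigns a reward vector $\phi(\pi)$ to each sequence, with zero reward for absent agents. Its average over full sequences is $\overline\phi$.

**Definition 1 (Sequential Axioms).** A sequential solution concept $\phi$ satisfies

- **SE** if $\sum_i\phi_i(\pi)=v(\pi)$ for all $\pi$;
- **OIR** if $\phi_i(\pi+j)\ge\phi_i(\pi)$ for all $\pi$, $i\in P(\pi)$, and $j\notin P(\pi)$;
- **I4OA** if $\phi(\pi^*)\ge\phi(\pi)$ for all $\pi$.

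By Theorem 1 of Goyal et al., SeqShare consists of the nonnegative solution concepts satisfying all three axioms. The reader may take this as its definition.

**Definition 2 (Convex and Fully Convex TCGs).** A TCG is *convex*, in the sense of Goyal et al., if
$$v(\pi+i)-v(\pi)\le v(\pi'+i)-v(\pi')$$
for all $\pi,\pi'\in\Pi$ with $P(\pi)\subseteq P(\pi')$ and $i\notin P(\pi')$. It is *fully convex* if this also holds for $\pi=\emptyset$.

Taking $P(\pi)=P(\pi')$ shows that a contribution depends only on the set of predecessors. Hence the fully convex TCGs are exactly those of the form
$$v(\pi)=\sum_{i\in P(\pi)}m_i(P(\pi_i)),\qquad m_i:2^{N\setminus\{i\}}\to\mathbb R_{\ge0}\text{ nondecreasing}.\tag{1}$$
With $M_i=m_i(N\setminus\{i\})$, we have $M_i/n\le\psi_i\le M_i$.

The following example explains why we use the stronger notion. Our impossibility results apply to the weaker one as well.

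**Example 1.** Let $v(1)=v(2)=1$ and $v(3)=0$. Later arrivals add nothing, except that agent 3 adds 1 when it arrives third. This game is convex, with $\mathrm{OPT}=2$ and $\psi_3=1/3$. SE and I4OA force $\phi(\pi^*)=(1,1,0)$, so agent 3 never gets a positive reward. SeqShare is nonempty here: pay the first agent its own worth, and pay any second unit to the other member of $\{1,2\}$. ∎

**Definition 3 (Subsidized Mechanism).** For $\varepsilon\ge0$, an *$\varepsilon$-subsidized mechanism* is a nonnegative $\phi$ satisfying SE and OIR, together with a bonus vector $b$ such that
$$b\ge0,\qquad b(N)\le\varepsilon\,\mathrm{OPT},\qquad \phi(\pi^*)+b\ge\phi(\pi)\quad\text{for all }\pi.\tag{2}$$

The bonus is paid only if $\pi^*$ occurs. For $\varepsilon=0$ we recover SeqShare.

**Definition 4 (Fairness Guarantees).** Let $\rho(n,\varepsilon)$ be the supremum of the $\alpha$ for which every fully convex TCG on $n$ agents has an $\varepsilon$-subsidized mechanism with $\overline\phi\ge\alpha\psi$. Define $\rho^*(n,\varepsilon)$ in the same way, with the requirement $\phi(\pi^*)+b\ge\alpha\psi$. Let $\rho(\varepsilon)$ and $\rho^*(\varepsilon)$ be their infima over $n$.

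By (2), $\rho\le\rho^*$. The quantity $\rho^*$ measures the necessary condition $\phi(\pi^*)\ge\psi$ through which Goyal et al. prove their impossibility. We give proof sketches in the main text and complete proofs in the appendix.

## 3 From Covers to Mechanisms

A vector $x$ is an *$\varepsilon$-cover* if
$$x(P(\pi))\ge v(\pi)\quad\text{for all }\pi\in\Pi,\qquad x(N)\le(1+\varepsilon)\mathrm{OPT}.$$
Covers are nonnegative, by the constraints for single agents. A $0$-cover is what Goyal et al. call a *basis solution*.

A *payment plan* assigns to each sequence a vector $g(\pi)$ supported on $P(\pi)$, with $g(\emptyset)=0$. Each increment $g(\pi+j)-g(\pi)$ must be nonnegative and have total at most $v(\pi+j)-v(\pi)$.

**Lemma 1.** *In any TCG the following hold.*

*(a) If $\phi$ satisfies SE and $(\phi,b)$ satisfies (2), then $x=\phi(\pi^*)+b$ is an $\varepsilon$-cover and $\overline\phi\le x$.*

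*(b) Let $x$ be an $\varepsilon$-cover and $g$ a payment plan with $g(\pi)\le x$ for all $\pi$. Then some $\varepsilon$-subsidized mechanism has $\phi(\pi^*)+b=x$ and $\phi(\pi)\ge g(\pi)$ for all $\pi$.*

*Proof Sketch.* For (a), sum (2) over the agents present. For (b), make the planned payments first at each arrival, and distribute the rest within the caps $x$. ∎

## 4 Shapley Fairness within SeqShare

Goyal et al. give a convex game with no basis solution. Full convexity excludes this, and even lets us favor any one agent.

**Lemma 2.** *In a fully convex TCG, for every agent $i$ there is a basis solution $x^i$ with $x^i_i\ge M_i$.*

*Proof Sketch.* Pay the other agents their contributions in the best ordering of $N\setminus\{i\}$, and pay $i$ the remainder of $\mathrm{OPT}$. A sequence violating a cover constraint could be moved to the front to improve an optimal ordering. ∎

Averaging these $n$ solutions gives a guarantee of $1/n$. The next game shows that no method improves on this by more than a constant factor.

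**Example 2.** There are $q\ge1$ blocks. Block $h$ consists of a pair $F_h$ of *suppliers* and a pair $C_h$ of *clients*. Let $F$ and $C$ be the sets of all suppliers and all clients.

- A supplier contributes 1 if it is the last of its block's four members to arrive.
- A client in $C_h$ contributes 1 if three conditions hold when it arrives: both members of $F_h$ are present, at most two members of $F$ are absent, and some other client, from any block, is present.

All other contributions are zero. We may add idle agents, who contribute nothing and affect nobody. Each condition is preserved when the set of predecessors grows, so the game is fully convex by (1). ∎

**Lemma 3.** *In Example 2, $\psi(F)=q/2$ and $\psi(C)<3$, while every basis solution has $x(F)\le1$.*

*Proof Sketch.* Every order wastes its first client. If a client $j\in C_h$ and the suppliers $F_h$ stay away, the other client in $C_h$ becomes unproductive, so it can go first at no further cost. The three absent agents can therefore claim only one unit together. Summing over all clients counts every supplier twice and leaves one unit for all of $F$. ∎

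**Theorem 1.** *For every $n\ge4$,*
$$\frac1n\le\rho(n,0)\le\rho^*(n,0)\le\frac{2}{\lfloor n/4\rfloor}.$$
*Moreover:*

*(a) Every fully convex TCG on $n$ agents has a rule in SeqShare with $\phi(\pi)\ge Y(\pi)/n$ for every sequence $\pi$.*

*(b) If $4$ divides $n$, there is a fully convex TCG with contributions in $\{0,1\}$ and a set $F$ of $n/2$ agents such that every $\phi$ satisfying SE and I4OA has*
$$\overline\phi(F)\le\frac8n\,\psi(N),\qquad\text{although}\qquad\psi(F)\ge\Bigl(1-\frac{24}{n}\Bigr)\psi(N).$$

*Proof Sketch.* Apply Lemma 1(b) to the average of the vectors $x^i$ and the plan $Y/n$. For the upper bounds, combine Lemmas 1(a) and 3. ∎

**Remark.** Under SE, $\overline\phi$ and $\psi$ have the same total. So $\|\overline\phi-\psi\|_1/(2\psi(N))$ is the fraction of the expected worth that is misallocated relative to $\psi$. In fully convex games, part (a) keeps this fraction at most $1-1/n$, and part (b) shows that $1-32/n$ can be unavoidable.

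## 5 Shapley Fairness with a Subsidy

Without a subsidy, the guarantee vanishes as $n$ grows. Any fixed positive subsidy prevents this. Throughout this section,
$$f(\varepsilon)=e\,\varepsilon\ln(1+1/\varepsilon).$$

### 5.1 Rewards at the Optimal Order

Adding $\varepsilon\psi$ to a basis solution gives a guarantee of $\varepsilon$. Choosing the whole cover together with the subsidy gains a logarithmic factor.

**Lemma 4.** *For every $\varepsilon>0$, every fully convex TCG has an $\varepsilon$-cover $x\ge f(\varepsilon)\psi$.*

*Proof Sketch.* The dual linear program assigns weights to sequences. Sample sequences at these rates for time $\ln(1+1/\varepsilon)$, concatenate them without repetitions, and append the remaining agents in random order. The expected worth is at least the dual objective divided by $1+\varepsilon$. ∎

The following games show that this bound is exact.

**Example 3.** Fix $\varepsilon>0$ and integers $1\le s<r\le D$ and $k\ge2$. Put
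$$\gamma=1-\frac sr,\qquad\theta=\frac{\varepsilon}{1+\varepsilon},\qquad\beta=\frac{\theta^\gamma}{1-\gamma}.$$
Every $s$-subset of $[D]=\{1,\dots,D\}$ is a *supplier type*, and every $r$-subset is a *client type*. There are $k$ agents of each type. Again $F$ and $C$ denote all suppliers and all clients.

For a set $S$ of agents, let $O(S)$ be the set of $\omega\in[D]$ such that $S$ contains every supplier whose type contains $\omega$. Let $\operatorname{lev}(S)$ be the minimum, over all types of both kinds, of the number of agents of that type in $S$. Define
$$m_j(S)=\binom Dr^{-1}\mathbf 1[J\cap O(S)\ne\emptyset]\qquad\text{for a client $j$ of type }J,$$
$$m_a(S)=\beta\binom Ds^{-1}\sum_{h=1}^{\operatorname{lev}(S)}\frac1{k-h}\qquad\text{for a supplier }a.$$
Since $a\notin S$, we have $\operatorname{lev}(S)\le k-1$ in the last formula. Both $O$ and $\operatorname{lev}$ are nondecreasing, so the game is fully convex. ∎

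**Lemma 5.** *In Example 3:*

*(a) Every $\varepsilon$-cover satisfies*
$$x(F)\le\frac k\gamma\left(\frac{\varepsilon}{1-\gamma}+\frac{(1+\varepsilon)r^2}{D}\right).$$

*(b) With the other parameters fixed, $\liminf_{k\to\infty}\psi(F)/k\ge\beta$.*

*Proof Sketch.* Suppose the level rises while a fraction $z$ of $[D]$ lies outside $O(S)$. The suppliers gain at most $\beta z^s$ and the clients lose about $z^r$, which bounds $\mathrm{OPT}$. The $D$ coalitions of agents whose types contain a given $\omega$ then bound $x(F)$. In a random order, the level at time $t\in(0,1)$ is about $kt$, and $\int_0^1\ln\frac1{1-t}\,dt=1$. ∎

**Theorem 2.** *For $0<\varepsilon\le1/(e-1)$, the best guarantee at the optimal order over fully convex TCGs of all sizes is*
$$\rho^*(\varepsilon)=e\,\varepsilon\ln(1+1/\varepsilon).$$

*Proof Sketch.* Lemma 4 gives the lower bound. Lemma 5 gives the upper bound $\varepsilon/(\gamma\theta^\gamma)$, which we optimize over $\gamma$. ∎

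For instance, a subsidy of 1% guarantees each agent about 12.5% of its value at the optimal order. The least subsidy that always guarantees the entire value there is the root of $f(\varepsilon)=1$, about 21%.

**Remark.** The upper bound also applies to approximate incentives without a subsidy. If $\phi$ satisfies SE and $\phi(\pi)\le(1+\varepsilon)\phi(\pi^*)$ for all $\pi$, then $(1+\varepsilon)\phi(\pi^*)$ is an $\varepsilon$-cover that dominates $\overline\phi$.

### 5.2 Average Rewards

A high cap need not give a high average reward. Under OIR, an agent can be paid only from worth created at or after its arrival, and that worth may be zero in most orders. The next lemma controls this effect.

For $A\subseteq N$ and $i\in A$, let $W_i^A(\pi)$ be the total contribution of $i$ and the members of $A$ who follow it. Set $W_i^A(\pi)=0$ if $i$ is absent.

**Lemma 6.** *In a fully convex TCG, let $i\in A$ and $\mu=\psi(A)>0$. Let $W=W_i^A(\pi)$ for a uniformly random full sequence $\pi$. Then*

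*(a) $\mathbb EW\ge\mu/2$.*

*If also $M_j\le\tau$ for all $j\in A$, then*

*(b) $\mathbb EW^2\le(\tau+2\mu)\mu$;*

*(c) $\Pr[W<\kappa]\le3\sqrt{(\kappa+3\tau)/\mu}$ for every $\kappa>0$.*

*Proof Sketch.* Part (a) follows by swapping $i$ with each other agent. For (b) and (c), reveal the order from its end. Whatever has been revealed, each remaining agent $j$ contributes at most $\psi_j$ in expectation. ∎

**Theorem 3.** *For all sufficiently small $\varepsilon>0$, the best guarantee for average rewards over fully convex TCGs of all sizes satisfies*
$$(1-7\varepsilon^{1/8})f(\varepsilon)\le\rho(\varepsilon)\le f(\varepsilon).$$
*In particular, $\rho(\varepsilon)=(e+o(1))\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof Sketch.* Agents with large $M_i$ can be served without a subsidy, using Lemma 2. If the other agents have small total value, the subsidy alone provides large enough caps for them. Otherwise each of their caps from Lemma 4 is filled to the required level with high probability. We mix the mechanisms for the two groups. ∎

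## 6 Conclusions and Future Work

Full convexity makes the sequential axioms satisfiable, but in the worst case they preserve only a $\Theta(1/n)$ fraction of the extended Shapley value. With a small relative subsidy $\varepsilon$, the worst case over all $n$ is asymptotically $e\,\varepsilon\ln(1/\varepsilon)$.

The results have four limitations. *(i)* The bounds in Theorem 1 differ by a factor of about 8. *(ii)* The upper bounds in Theorems 2 and 3 are approached by games of growing size, so they do not determine the joint dependence on $n$ and $\varepsilon$. *(iii)* Theorem 3 is shown to be sharp only as $\varepsilon\to0$. *(iv)* The mechanisms assume that $v$ is known, and we do not claim that they can be computed in time polynomial in $n$.

Natural next questions are the leading constant in Theorem 1, and whether $\rho(n,\varepsilon)=\Theta(1/n+\varepsilon\ln(1/\varepsilon))$ uniformly over $n$ and small $\varepsilon$.

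## A Appendix to Section 3

### A.1 Proof of Lemma 1

(a) By SE and (2),
$$v(\pi)=\sum_{i\in P(\pi)}\phi_i(\pi)\le x(P(\pi)),\qquad x(N)=\mathrm{OPT}+b(N)\le(1+\varepsilon)\mathrm{OPT}.$$
Averaging the last inequality of (2) over full sequences gives $\overline\phi\le x$.

(b) Start from $\phi(\emptyset)=0$. Suppose $\phi(\pi)$ is supported on $P(\pi)$, has total $v(\pi)$, and satisfies $g(\pi)\le\phi(\pi)\le x$. For $j\notin P(\pi)$, let $u$ be the coordinatewise maximum of $\phi(\pi)$ and $g(\pi+j)$. Then $u$ is supported on $P(\pi+j)$ and $u\le x$.

Both $\phi(\pi)$ and $g(\pi+j)$ dominate $g(\pi)$, so $u\le\phi(\pi)+g(\pi+j)-g(\pi)$. Hence
$$u(N)\le v(\pi+j)\le x(P(\pi+j)).$$
We can therefore raise the coordinates of $u$ in $P(\pi+j)$, without exceeding $x$, until their total is $v(\pi+j)$. Call the result $\phi(\pi+j)$.

By induction, $\phi$ is nonnegative, satisfies SE and OIR, and lies between $g$ and $x$. The vector $b=x-\phi(\pi^*)$ satisfies (2). ∎

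## B Appendix to Section 4

### B.1 Proof of Lemma 2

Let $\pi^\circ$ have maximum worth among the orderings of $N\setminus\{i\}$. Put $x_j=Y_j(\pi^\circ)$ for $j\ne i$, and $x_i=\mathrm{OPT}-v(\pi^\circ)$. Then
$$x(N\setminus\{i\})=v(\pi^\circ),\qquad x(N)=\mathrm{OPT},\qquad x_i\ge v(\pi^\circ+i)-v(\pi^\circ)=M_i.$$

Take any $\sigma\in\Pi$ and let $U=N\setminus(P(\sigma)\cup\{i\})$. Form $\sigma'$ by appending the agents of $U$ to $\sigma$ in the order $\pi^\circ$. Each $j\in U$ is preceded in $\sigma'$ by all of its predecessors in $\pi^\circ$. By (1),
$$v(\sigma')\ge v(\sigma)+x(U).$$
The sequence $\sigma'$ orders either $N\setminus\{i\}$ or $N$. In both cases $v(\sigma')\le x(P(\sigma'))=x(P(\sigma))+x(U)$. Thus $v(\sigma)\le x(P(\sigma))$, and $x^i=x$ is a basis solution. ∎

### B.2 Proof of Lemma 3

*Values.* A supplier is last in its block with probability $1/4$, so $\psi(F)=q/2$. The number of suppliers who follow a given client is uniform on $\{0,\dots,2q\}$. The client contributes only if this number is at most 2. Hence $\psi(C)\le2q\cdot3/(2q+1)<3$.

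*Optimal worth.* Consider a full sequence. If a supplier is last in its block, then neither client of that block contributes, and the block contributes 1. Otherwise only its clients can contribute. So every block contributes at most 2. The first client to arrive contributes nothing, so its block contributes at most 1.

Thus $\mathrm{OPT}\le2q-1$. Listing all suppliers and then all clients attains this bound.

*Basis solutions.* Let $x$ be a basis solution. The sequence just described, together with $x\ge0$ and $x(N)=2q-1$, gives $x(F\cup C)=2q-1$.

Let $C_h=\{j,j'\}$. List the suppliers outside $F_h$, then $j'$, and then the $2q-2$ clients outside $C_h$. Each of these last clients finds its own suppliers present, exactly two suppliers absent, and the client $j'$ present. The sequence therefore has worth at least $2q-2$. Its set of agents is $(F\cup C)\setminus(F_h\cup\{j\})$, so
$$x_j+x(F_h)\le(2q-1)-(2q-2)=1.$$
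Summing over all $2q$ clients gives $x(C)+2x(F)\le2q$. Subtracting $x(C)+x(F)=2q-1$ gives $x(F)\le1$. ∎

### B.3 Proof of Theorem 1

The vector $x=\frac1n\sum_ix^i$ is a basis solution. Since covers are nonnegative, $x_i\ge M_i/n$ for every $i$. The function $g(\pi)=Y(\pi)/n$ is a payment plan with $g_i(\pi)\le M_i/n\le x_i$. Lemma 1(b) gives part (a), and averaging gives $\rho(n,0)\ge1/n$.

For the upper bound, take Example 2 with $q=\lfloor n/4\rfloor$ and $n-4q$ idle agents. Let $\phi$ satisfy SE and I4OA. By Lemma 1(a) with $b=0$, the vector $x=\phi(\pi^*)$ is a basis solution and $\overline\phi\le x$. By Lemma 3,
$$\overline\phi(F)\le x(F)\le1=\frac2q\,\psi(F).$$
Hence $\rho^*(n,0)\le2/q$.

If $n=4q$, then $\psi(N)\ge\psi(F)=n/8$ and $\psi(N)-\psi(F)<3$. Together with $\overline\phi(F)\le1$, these give part (b). ∎

## C Appendix to Section 5

### C.1 Proof of Lemma 4

Write $T=\ln(1+1/\varepsilon)$ and $f=e\varepsilon T$. Consider minimizing $x(N)$ subject to $x\ge f\psi$ and $x(P(\sigma))\ge v(\sigma)$ for all $\sigma\in\Pi$. This program is feasible and bounded. By linear programming duality, its value is the maximum of
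$$Q(\lambda)=\sum_{\sigma}\lambda_\sigma v(\sigma)+f\sum_i(1-c_i)\psi_i,\qquad c_i=\sum_{\sigma:\,i\in P(\sigma)}\lambda_\sigma,$$
over all $\lambda\ge0$ with every $c_i\le1$. Fix such a $\lambda$. It suffices to show $Q(\lambda)\le(1+\varepsilon)\mathrm{OPT}$.

We build a random full sequence. Give each $\sigma$ with $\lambda_\sigma>0$ an independent exponential clock of rate $\lambda_\sigma$. Process the sequences whose clocks ring by time $T$, in order of ringing. When $\sigma$ is processed, append those of its agents that are not yet placed, in the order $\sigma$. Finally, append all remaining agents in the order of an independent uniformly random full sequence $\pi^\circ$.

Suppose $i\in P(\sigma)$ and $\lambda_\sigma>0$. Agent $i$ is placed during the processing of $\sigma$ with probability
$$\frac{\lambda_\sigma}{c_i}\bigl(1-e^{-c_iT}\bigr)\ge\lambda_\sigma\bigl(1-e^{-T}\bigr)=\frac{\lambda_\sigma}{1+\varepsilon},$$
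by concavity and $c_i\le1$. In this event all of its predecessors in $\sigma$ precede it, so it contributes at least $Y_i(\sigma)$.

Agent $i$ is left for the final stage with probability
$$e^{-c_iT}=e^{-T}e^{(1-c_i)T}\ge\frac{\varepsilon}{1+\varepsilon}\,e(1-c_i)T=\frac{f\,(1-c_i)}{1+\varepsilon},$$
where we used $e^u\ge eu$. In this event it contributes at least $Y_i(\pi^\circ)$. This quantity is independent of the clocks and has mean $\psi_i$.

Summing over the agents and these disjoint events, the expected worth is at least $Q(\lambda)/(1+\varepsilon)$. It is also at most $\mathrm{OPT}$. ∎

### C.2 Proof of Lemma 5

*Step 1: the optimal worth.* Fix a full sequence $\pi$. For $1\le h\le k-1$, let $S_h$ be the set of agents in the shortest prefix of level $h$. Let $z_h=1-|O(S_h)|/D$.

The fraction of $p$-subsets of $[D]$ that avoid $O(S_h)$ lies in $[z_h^p-p^2/D,\;z_h^p]$. For the upper bound, draw the elements without replacement: given that the earlier draws avoid $O(S_h)$, the next does so with probability at most $z_h$. For the lower bound, draw with replacement, and note that a repetition has probability at most $p^2/D$.

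A supplier receives the term $1/(k-h)$ in its contribution exactly when it lies outside $S_h$. The type of such a supplier avoids $O(S_h)$, and each type has at most $k-h$ agents outside $S_h$. The terms with index $h$ therefore total at most $\beta z_h^s$.

The clients would contribute $k$ in total if all were productive. If a client type avoids $O(S_h)$, then the $h$-th client of that type to arrive contributes zero, because it and its predecessors lie in $S_h$. Different pairs of a type and an index $h$ give different clients. Consequently,
$$v(\pi)\le k+\sum_{h=1}^{k-1}\Bigl(\beta z_h^s-z_h^r+\frac{r^2}{D}\Bigr).$$

Since $s=(1-\gamma)r$, the weighted AM–GM inequality gives $\theta^\gamma z^s\le\gamma\theta+(1-\gamma)z^r$ for $z\ge0$. Thus $\beta z^s-z^r\le\gamma\theta/(1-\gamma)$, and
$$\mathrm{OPT}\le k\Bigl(1+\frac{\gamma\theta}{1-\gamma}+\frac{r^2}{D}\Bigr).\tag{3}$$

*Step 2: the cover constraints.* For $\omega\in[D]$, list all suppliers whose types contain $\omega$, followed by all clients whose types contain $\omega$. Every listed client is productive, so this sequence has worth at least $kr/D$.

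Each supplier appears in $s$ of these $D$ sequences, and each client in $r$ of them. Summing their constraints gives $s\,x(F)+r\,x(C)\ge kr$, that is, $\gamma x(F)\le x(N)-k$. Using (3) and $(1+\varepsilon)\theta=\varepsilon$,
$$\gamma x(F)\le k\Bigl(\varepsilon+\frac{\gamma\varepsilon}{1-\gamma}+\frac{(1+\varepsilon)r^2}{D}\Bigr)=k\Bigl(\frac{\varepsilon}{1-\gamma}+\frac{(1+\varepsilon)r^2}{D}\Bigr).$$
This proves (a).

*Step 3: the value of the suppliers.* Generate a uniformly random order from independent uniform arrival times in $[0,1]$. Let $\ell$ be the level of the predecessor set of a fixed supplier. Its distribution is the same for all suppliers, so
$$\frac{\psi(F)}{k}=\beta\,\mathbb E\sum_{h=1}^{\ell}\frac1{k-h}\ge\beta\,\mathbb E\ln\frac1{1-\ell/k}.$$
Condition on the supplier's arrival time $t\in(0,1)$. The number of types is fixed, so the law of large numbers gives $\ell/k\to t$ in probability as $k\to\infty$. The logarithm is nonnegative. Applying Fatou's lemma first for fixed $t$ and then to the integral over $t$,
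$$\liminf_{k\to\infty}\frac{\psi(F)}k\ge\beta\int_0^1\ln\frac1{1-t}\,dt=\beta.\qquad∎$$

### C.3 Proof of Theorem 2

Lemma 4 and Lemma 1(b) with $g=0$ give $\rho^*(\varepsilon)\ge f(\varepsilon)$.

Conversely, suppose every fully convex TCG has an $\varepsilon$-subsidized mechanism with $\phi(\pi^*)+b\ge\alpha\psi$. By Lemma 1(a), every game of Example 3 then has an $\varepsilon$-cover with $x(F)\ge\alpha\psi(F)$. Apply Lemma 5, letting first $k\to\infty$ and then $D\to\infty$. With $T=\ln(1+1/\varepsilon)$, we obtain
$$\alpha\le\frac{\varepsilon}{\gamma(1-\gamma)\beta}=\frac{\varepsilon}{\gamma\theta^\gamma}=\frac{\varepsilon e^{\gamma T}}{\gamma}.$$
This holds for every rational $\gamma\in(0,1)$. The assumption $\varepsilon\le1/(e-1)$ means $T\ge1$, so we may let $\gamma\to1/T$. Hence $\alpha\le e\varepsilon T=f(\varepsilon)$. ∎

### C.4 Proof of Lemma 6

(a) Let $j\ne i$. Swapping $i$ and $j$ is a bijection from the orders with $j$ before $i$ to those with $j$ after $i$. It enlarges the predecessor set of $j$. Hence $\mathbb E[Y_j\mathbf 1(j\text{ follows }i)]\ge\psi_j/2$. Sum over $j\in A\setminus\{i\}$ and add $\mathbb EY_i=\psi_i$.

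For the other parts we use the following fact.

> $(\star)$ If $j\in S\subseteq N$, the expected contribution of $j$ in a uniformly random ordering of $S$ is at most $\psi_j$.

Indeed, such an ordering arises by deleting $N\setminus S$ from a uniformly random full sequence, and deletion only removes predecessors.

(b) Since $0\le W\le\sum_{j\in A}Y_j$,
$$W^2\le\sum_{j\in A}Y_j^2+2\sum_{j\in A}Y_j\sum_{l\in A\cap P(\pi_j)}Y_l.$$
The first sum has expectation at most $\tau\mu$. Given the set $P(\pi_j)$, the value $Y_j$ is fixed and the predecessors of $j$ are uniformly ordered. By $(\star)$, the inner sum has conditional expectation at most $\mu$. So $\mathbb EW^2\le\tau\mu+2\mu^2$.

(c) Let $\delta=\sqrt{(\kappa+3\tau)/\mu}$. We may assume $\delta<1/3$.

Reveal the order one agent at a time from its end. The revealed suffix determines the predecessor set, and hence the contribution, of each revealed agent. Stop as soon as $i$ is revealed or the revealed members of $A$ contribute at least $\kappa$ in total. Let $R$ be the revealed set. Then $\sum_{j\in A\cap R}Y_j\le\kappa+\tau$.

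Given the suffix at which we stop, the remaining agents are uniformly ordered. By $(\star)$,
$$\mathbb E\sum_{j\in A\setminus R}Y_j\le\mathbb E\,\psi(A\setminus R).$$
Subtracting both sides from $\mathbb E\sum_{j\in A}Y_j=\psi(A)$ gives
$$\mathbb E\,\psi(A\cap R)\le\mathbb E\sum_{j\in A\cap R}Y_j\le\kappa+\tau.$$

Let $Z$ be the sum of $\psi_j$ over $i$ and the members of $A$ who follow it. If $W<\kappa$, we stop exactly when $i$ is revealed, and then $\psi(A\cap R)=Z$. By Markov's inequality,
$$\Pr[W<\kappa,\ Z\ge\delta\mu]\le\frac{\kappa+\tau}{\delta\mu}.\tag{4}$$

Now generate the order from independent uniform times $t_j\in[0,1]$. The event $t_i>1-2\delta$ has probability $2\delta$. Given any $t_i\le1-2\delta$, the variable $Z$ is a sum of independent variables in $[0,\tau]$. Its conditional mean $\zeta$ is at least $2\delta\mu$, and its conditional variance is at most $\tau\zeta$. By Chebyshev's inequality, $Z<\zeta/2$ has conditional probability at most $4\tau/\zeta$. Therefore
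$$\Pr[Z<\delta\mu]\le2\delta+\frac{2\tau}{\delta\mu}.\tag{5}$$
Adding (4) and (5) gives $\Pr[W<\kappa]\le3\delta$. ∎

### C.5 Proof of Theorem 3

The upper bound follows from $\rho\le\rho^*$ and Theorem 2.

For the lower bound, write $f=f(\varepsilon)$, $\eta=\varepsilon^{1/8}$, and $\tau=\eta^4$. Take $\varepsilon$ small enough that
$$\eta<1/7\qquad\text{and}\qquad f\le\eta^6/12.$$
The case $\mathrm{OPT}=0$ is trivial, so scale the game to have $\mathrm{OPT}=1$.

*Step 1: a family of plans.* Let $\psi(A)>0$ and $\kappa>0$. Define
$$g_i(\pi)=\frac{\psi_i}{\psi(A)}\min\{\kappa,W_i^A(\pi)\}\quad(i\in A),\qquad g_i(\pi)=0\quad(i\notin A).$$
At each arrival, every $W_i^A$ increases by an amount between zero and the new contribution. The coefficients $\psi_i/\psi(A)$ sum to one, so $g$ is a payment plan.

Suppose an $\varepsilon$-cover satisfies $x_i\ge\kappa\psi_i/\psi(A)$ for all $i\in A$. Then Lemma 1(b) gives an $\varepsilon$-subsidized mechanism with
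$$\overline\phi_i\ge\frac{\psi_i}{\psi(A)}\,\mathbb E\min\{\kappa,W_i^A\}\qquad(i\in A).\tag{6}$$

Let $H=\{i:M_i>\tau\}$ and $L=N\setminus H$. We build one mechanism for each group. If a group has total value zero, any rule in SeqShare serves for it, and one exists by Lemmas 1 and 2.

*Step 2: the agents in $H$.* The basis solution $x=\sum_{i\in H}(\psi_i/\psi(H))\,x^i$ has $x_i\ge\tau\psi_i/\psi(H)$ on $H$. Use (6) with $A=H$ and $\kappa=\tau$. Since $W_i^H\le1$ and $\tau\le1$, we have $\min\{\tau,W_i^H\}\ge\tau W_i^H$. Lemma 6(a) gives
$$\overline\phi_i\ge\tau\psi_i/2\qquad(i\in H).$$

*Step 3: the agents in $L$.* Let $\mu=\psi(L)\le1$, and write $W=W_i^L$ for $i\in L$.

Suppose first that $\mu\le\eta^2$. Add $\varepsilon\psi_i/\mu$ to each coordinate $i\in L$ of a basis solution. The result is an $\varepsilon$-cover, so (6) holds with $A=L$ and $\kappa=\varepsilon$. Put $B=3\eta^2$, so that $B\ge\varepsilon$ and $B\ge\tau+2\mu$. Then
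$$\min\{\varepsilon,W\}\ge\frac\varepsilon B\min\{B,W\}\ge\frac\varepsilon B\Bigl(W-\frac{W^2}{4B}\Bigr).$$
By Lemma 6(a) and (b), the right side has expectation at least $\varepsilon\mu/(4B)=\eta^6\mu/12\ge f\mu$. Hence $\overline\phi_i\ge f\psi_i$ on $L$.

Suppose instead that $\mu>\eta^2$. The cover of Lemma 4 gives (6) with $A=L$ and $\kappa=f\mu\le\tau$. By Lemma 6(c),
$$\Pr[W<\kappa]\le3\sqrt{4\eta^4/\eta^2}=6\eta.$$
So $\mathbb E\min\{\kappa,W\}\ge(1-6\eta)f\mu$.

In both cases we obtain a mechanism with $\overline\phi_i\ge(1-6\eta)f\psi_i$ for all $i\in L$.

*Step 4: mixing.* The conditions of Definition 3 are preserved by convex combinations. Give weight $\eta$ to the mechanism of Step 2 and weight $1-\eta$ to that of Step 3. All rewards are nonnegative, so
$$\overline\phi_i\ge\tfrac12\eta^5\psi_i\ge f\psi_i\quad(i\in H),\qquad\overline\phi_i\ge(1-\eta)(1-6\eta)f\psi_i\ge(1-7\eta)f\psi_i\quad(i\in L).$$
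Thus $\overline\phi\ge(1-7\varepsilon^{1/8})f(\varepsilon)\,\psi$. ∎
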